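# On the Learnability of Hidden Markov Models with One Bit of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terwijn's HMM Learning Problem asks us to approximate, from the output of a hidden Markov model, the set of strings that it can generate. We consider time-dependent models that carry a single hidden bit from each step to the next. If learning parity with noise (LPN) is hard at every constant noise rate, already these cannot be learned in polynomial time. Under a subexponential low-noise LPN assumption they require time $n^{\Omega(\log n)}$, and an unconditional algorithm with circuits as hypotheses matches this bound. We also show that, when polynomially larger hypotheses are allowed, hardness does not extend to all nontrivial distributions on the negative examples.

**Keywords.** Pac-learning, hidden Markov models, parity with noise, lower bounds.

## 1 Introduction

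The output of a hidden Markov model (HMM) gives evidence about which strings are possible and which are not. Terwijn [15] turned this into a learning problem in the style of Valiant [16]. The learner sees strings of length $n$ generated by an unknown HMM and has to approximate its support. False negatives are measured under the distribution of the model, and false positives under the uniform distribution. Theorem 3 of [15] states that for HMMs of some polynomial size this is infeasible if factoring Blum integers is hard. It is also remarked there that any nontrivial distribution could replace the uniform one. We ask how few states suffice for hardness, and whether the remark is correct.

The argument in [15] starts from the unpredictability of finite automata under the uniform distribution, which is attributed to Kharitonov [11] and the reductions of Pitt and Warmuth [14]. Those reductions repeat the input, so they do not preserve the uniform distribution. The later literature regards the uniform case as open until Daniely and Vardi [6] settled it, assuming local pseudorandom generators of polynomial stretch; see also the overview in [2]. Their automata do not have a fixed *width*, that is, a fixed number of states per position. A conjectured weak pseudorandom function of Boneh et al. [4] has width six, but there hardness is itself the assumption.

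For width two, ordinary branching programs with two sinks are efficiently learnable [5,7]. Learning the *probabilities* of a width two model is hard, because such a model can emit a noisy parity (Kearns et al. [10]; see also [12]). That example says nothing about Terwijn's problem, since the noise makes every string possible. To exclude strings one has to restrict the noise, and restricted noise invites the linearization attack of Arora and Ge [1]. Moreover, both states are needed for the parity, which seems to leave none for enforcing a restriction.

Below we construct, under LPN, models of width two whose output is pseudorandom although their support has exponentially small density. For accuracy $\varepsilon$, and with circuits as hypotheses, we obtain the following.

- Width one is learnable in polynomial time. Under Assumption A below, width two is not.
- Width two is learnable in time $n^{O(\log(n/\varepsilon))}$. Under Assumption B this is optimal up to the constant in the exponent, for all $\varepsilon\ge 2^{-n^{\beta}}$ and some $\beta>0$.
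- Suppose false positives are measured on a linear code of dimension $n^{\Omega(1)}$ and polynomial trellis width $W$. Under Assumption A, for fixed accuracy and confidence, hardness sets in at width $\Theta(W)$.
- If false positives are measured on the strings $zz$, then all HMMs are learnable in polynomial time, even by HMMs of polynomially larger size.

Our assumptions are as follows. In $\mathrm{LPN}(k,\eta)$ a secret $s\in\{0,1\}^k$ is chosen uniformly. One then sees independent pairs $(a,\langle s,a\rangle+e \bmod 2)$, where $a$ is uniform and $e$ is an independent bit that equals 1 with probability $\eta$. The problem is *$T$-hard* if no Boolean circuit of size at most $T$ distinguishes such pairs from uniform pairs with advantage $1/T$ or more. The size of a circuit includes its inputs.

**Assumption A.** For all constants $0<\eta<1/2$ and $c$, $\mathrm{LPN}(k,\eta)$ is $k^c$-hard for all large $k$.

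**Assumption B.** For some constant $0<\gamma<1$, $\mathrm{LPN}(k,k^{-\gamma})$ is $2^{k^\gamma}$-hard for all large $k$.

At constant noise the best known algorithms take time $2^{O(k/\log k)}$ [3]. The constant $\gamma$ in Assumption B may be arbitrarily small.

## 2 Hidden Markov Models of Small Width

We identify $\Sigma=\{0,1\}$ with the field of two elements and write $\mathcal U$ for the uniform distribution on $\Sigma^n$. Logarithms are binary.

**Definition 1.** A *model of width $w$ and length $n$* has states $Q=\{0,\dots,w-1\}$ and nonnegative $w\times w$ matrices $A_{i,\sigma}$, for $1\le i\le n$ and $\sigma\in\Sigma$, such that $A_{i,0}+A_{i,1}$ is stochastic. It starts in state 0. At step $i$, from state $q$, it emits $\sigma$ and moves to $q'$ with probability $A_{i,\sigma}(q,q')$. The output distribution of a model $M$ is denoted by $\mathcal D_M$. We also write $M$ for the support of $\mathcal D_M$.

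In [15] outputs are attached to states. Splitting states according to the position and the last output turns a model of width $w$ into an HMM in that sense, with at most $2wn$ states. Conversely, an HMM with $w$ states that generates strings of length $n$ is a model of width $w$.

Two lemmas will be needed. The first describes a noise process that never produces one particular pattern, although each next bit is almost always uncertain.

Fix $t\ge2$ and $0<p\le1/4$. For $1\le j<t$ choose independently

$$
(u_j,h_{j+1})=\begin{cases}(1,0)&\text{with probability }p,\\ (0,0)&\text{with probability }(1-p)/2,\\ (0,1)&\text{with probability }(1-p)/2.\end{cases}
$$

Put $h_1=0$ and $(u_t,h_{t+1})=(0,0)$. The string $e\in\Sigma^t$ given by $e_j=h_j+u_j \bmod 2$ is called a *chain*.

**Lemma 1.** *A chain has the following properties.*

1. *It never equals $1^t$.*
2. *It begins with $1^{t-1}$ with probability $p^{t-1}$.*
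3. *For all $j\le t$ and all $v\in\Sigma^{j-1}$ other than $1^{t-1}$,*
$$p\le \Pr[e_j=1\mid e_1\cdots e_{j-1}=v]\le 1/2 .$$

*Proof.* If $h_j=0$ and $e_j=1$, then $u_j=1$ and so $h_{j+1}=0$. Hence $e$ begins with $1^{t-1}$ exactly when $u_1=\dots=u_{t-1}=1$, and in that case $e_t=h_t=0$. This proves the first two claims.

For the third, fix $v\in\Sigma^{t-1}$ and let $\theta_j=\Pr[h_j=1\mid e_{<j}=v_{<j}]$, so that $\theta_1=0$. For $j<t$ the pair $(u_j,h_{j+1})$ is independent of $(h_j,e_{<j})$. Therefore

$$\Pr[e_j=1\mid e_{<j}=v_{<j}]=p+(1-2p)\theta_j ,$$

and $\theta_{j+1}=\frac12\Pr[u_j=0\mid e_{\le j}=v_{\le j}]$. By induction all these conditioning events have positive probability and all $\theta_j$ are at most $1/2$. This settles the case $j<t$.

By Bayes' rule,

$$
2\theta_{j+1}=\begin{cases}\dfrac{(1-\theta_j)(1-p)}{(1-\theta_j)(1-p)+\theta_jp}&\text{if }v_j=0,\\[3mm] \dfrac{\theta_j(1-p)}{\theta_j(1-p)+(1-\theta_j)p}&\text{if }v_j=1.\end{cases}
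$$

The first fraction is always at least $1/2$. The second is at least $1/2$ whenever $\theta_j\ge p$. Since $p\le 1/4$, it follows that after the first zero of $v$ all $\theta_j$ lie in $[1/4,1/2]$. As $e_t=h_t$, this settles the case $j=t$. □

The second lemma limits what two states can do. Most strings that a model of width two cannot generate are excluded by a few linear equations.

**Lemma 2.** *Let $M$ have width two and length $n$, and let $d\ge1$. Call a string* certified *if it lies in an affine subspace of $\Sigma^n$ that has codimension at most $2d+1$ and is disjoint from $M$. The strings outside $M$ that are not certified have $\mathcal U$-measure at most $n(3/4)^d$.*

*Proof.* Since $M$ starts in state 0, we may take the two rows of each $A_{1,\sigma}$ to be equal. For $R\subseteq Q$ let $f_{l,\sigma}(R)$ be the set of states that can be reached from $R$ at step $l$ while emitting $\sigma$. Put

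$$R_{i,j}(x)=f_{j,x_j}\circ\dots\circ f_{i,x_i}(Q).$$

Then $x\notin M$ if and only if $R_{i,j}(x)=\emptyset$ for some $i\le j$.

Call a pair $(q,\sigma)$ *fatal* at step $l$ if $f_{l,\sigma}(\{q\})=\emptyset$. Call it *regular* if $f_{l,\sigma}(\{q\})$ is a singleton and $f_{l,\sigma}(Q)=Q$. If $(0,\sigma)$ and $(1,\sigma)$ are both regular, their singletons differ. So there is a function $\pi_l:\Sigma\to\Sigma$ such that every regular pair $(q,\sigma)$ leads to the state $q+\pi_l(\sigma)$. Like every function on $\Sigma$, it is affine.

Fix $i$. When $R_{i,i}(x)$ is a singleton $\{q_i\}$, define

$$q_l=q_i+\pi_{i+1}(x_{i+1})+\dots+\pi_l(x_l)\qquad(l>i).$$

Let $E_i$ consist of the strings $x$ such that either $R_{i,i}(x)=\emptyset$, or $R_{i,i}(x)$ is a singleton and the first nonregular pair $(q_{l-1},x_l)$ with $l>i$ exists and is fatal. As long as the pairs are regular we have $R_{i,l}(x)=\{q_l\}$. Thus $E_i$ is disjoint from $M$.

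*The sets $E_i$ cover the complement of $M$.* Given $x\notin M$, choose a shortest interval $[i,j]$ with $R_{i,j}(x)=\emptyset$. If $i=j$, then $x\in E_i$. Suppose $i<j$.

For $i\le l<j$ the set $R_{i,l}(x)$ is nonempty by minimality. It is not $Q$, for otherwise $R_{l+1,j}(x)$ would be empty. So it is a singleton. For $i<l<j$ the set $f_{l,x_l}(Q)$ contains this singleton and differs from it, for otherwise $R_{l,j}(x)$ would be empty. So $f_{l,x_l}(Q)=Q$. The steps $i+1,\dots,j-1$ are therefore regular and step $j$ is fatal, which means that $x\in E_i$.

*Membership in $E_i$ can usually be decided by a few affine queries.* First query $x_i$, and stop if $R_{i,i}(x)$ is not a singleton. Otherwise proceed in rounds. Each round starts at a position $l$, initially $l=i$, with this invariant: the queries so far involve only $x_1,\dots,x_l$, and their answers determine $q_l$ and imply that steps $i+1,\dots,l$ are regular.

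Let $h>l$ be least such that some choice of $x_{l+1},\dots,x_h$ makes $(q_{h-1},x_h)$ nonregular. If there is no such $h$, stop, since then $x\notin E_i$. Otherwise query $x_h$ and $q_{h-1}$, which is now a known affine function of $x_{l+1},\dots,x_{h-1}$. If the pair is nonregular, it is the first such pair, so membership is decided and we stop. If it is regular, start the next round at $h$.

Let $x$ be uniform. Given the earlier answers, the bits after position $l$ are still uniform. An affine function takes each value in its range with probability at least $1/2$, and $x_h$ is independent of $q_{h-1}$. So every round stops with probability at least $1/4$, and the procedure stops within $d$ rounds except with probability at most $(3/4)^d$.

If it does so on a string $x\in E_i$, then the strings giving the same answers form an affine subspace of codimension at most $2d+1$ inside $E_i$. So $x$ is certified. A union bound over $i$ finishes the proof. □

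## 3 Learning Hidden Markov Models of Width Two

**HMM Learning Problem** [15]. Given $n$, $w$, parameters $\varepsilon,\delta<1/2$, and independent examples from $\mathcal D_M$ for an unknown model $M$ of width $w$ and length $n$, find with probability at least $1-\delta$ a hypothesis $H\subseteq\Sigma^n$ such that

$$\mathrm{error}(H)=\mathcal D_M(M-H)+\mathcal U(H-M)<\varepsilon .$$

In [15] the hypothesis is the support of an HMM with as many states as the target, although the hardness argument there does not use this. We allow any Boolean circuit. The support of an HMM is decided by a circuit of polynomial size, so our lower bounds also hold for the original formulation. Our algorithms do use the extra freedom.

**Theorem 1.** *Consider the HMM Learning Problem for width two, with $\delta=1/4$.*

*(a) Under Assumption A, it requires time $n^{\omega(1)}$ for every fixed $\varepsilon<1/2$.*

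*(b) Under Assumption B, it requires time $n^{\Omega(\log(n/\varepsilon))}$ whenever $2^{-n^{\gamma/5}}\le\varepsilon<1/2$.*

Neither the width nor the bound in (b) can be improved:

**Theorem 2.** *With circuits as hypotheses, the HMM Learning Problem is solvable in polynomial time for width one, and in time $n^{O(\log(n/\varepsilon))}\delta^{-O(1)}$ for width two.*

The proof of Theorem 1 rests on two auxiliary results. For a distribution $\nu$ on $\Sigma^\ell$ and $s=(s_1,\dots,s_\ell)\in(\Sigma^k)^\ell$, let $P_{s,\nu}$ be the distribution of the string

$$a_1b_1\,a_2b_2\cdots a_\ell b_\ell,\qquad b_j=\langle s_j,a_j\rangle+e_j .$$

Here the $a_j\in\Sigma^k$ are independent and uniform, and $e$ is drawn independently from $\nu$. We call $a_jb_j$ the $j$-th *block*.

Golowich, Moitra and Rohatgi [8] prove that LPN with a single secret tolerates weakly dependent noise in small batches. Giving each block its own secret lets us handle stronger dependence by an ordinary hybrid argument.

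**Lemma 3.** *Suppose that $\mathrm{LPN}(k,\eta)$ is $T$-hard, where $\eta<1/2$, and that under $\nu$ all conditional probabilities $\Pr[e_j=1\mid e_{<j}]$ lie in $[\eta,1/2]$. Let $s$ be uniform. Then every circuit of size at most $T/2$ has advantage at most $\ell/T$ in distinguishing independent strings from $P_{s,\nu}$ from uniform strings.*

*Proof.* In hybrid $j$, the first $j$ blocks of each string are generated as in $P_{s,\nu}$ and the others are uniform. If the advantage exceeds $\ell/T$, then the circuit distinguishes some hybrids $j-1$ and $j$ with advantage more than $1/T$.

Given a list of challenge pairs, choose $s_1,\dots,s_{j-1}$ uniformly. Build one string from each challenge pair $(a,b)$ as follows. Draw $e_{<j}$ according to $\nu$ and generate the first $j-1$ blocks. Let $\rho=\Pr[e_j=1\mid e_{<j}]$. Flip $b$ with probability $(\rho-\eta)/(1-2\eta)$ and use the resulting pair as block $j$. Fill the remaining blocks uniformly.

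For LPN pairs, the noise in block $j$ equals 1 with conditional probability $\rho$, so we obtain hybrid $j$. For uniform pairs we obtain hybrid $j-1$. All our random choices are independent of the challenge, so they can be fixed without decreasing the advantage. What remains is the original circuit with some inputs fixed and some negated. Its size is at most $T$, a contradiction. □

**Theorem 3.** *Let $t\ge2$, $g\ge 1$, $n\ge gt(k+1)$ and $0<\eta\le p\le1/4$. There are models $M_s$ of width two and length $n$, indexed by $s\in(\Sigma^k)^{gt}$, with the following properties.*

1. *$\mathcal U(M_s)\le(1-2^{-t})^g$ for every $s$.*
2. *Suppose that $\mathrm{LPN}(k,\eta)$ is $T$-hard and $s$ is uniform. Then every circuit of size $S\le T/2$ distinguishes independent outputs of $M_s$ from uniform strings with advantage at most $gt/T+Sgp^{t-1}$.*

*Proof.* The model emits $g$ groups of $t$ blocks, followed by fair bits up to length $n$. We describe one group, writing $s_1,\dots,s_t$ for its secrets.

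At the start of block $j$ the state is $h_j$, with $h_1=0$. The model emits $k$ fair bits $a_j$, and adds a bit to its state whenever the corresponding bit of $s_j$ is 1. Its state is then

$$q=h_j+\langle s_j,a_j\rangle .$$

In the next step it draws $(u_j,h_{j+1})$ as in the definition of a chain, emits $b_j=q+u_j$, and moves to state $h_{j+1}$. The group ends in state $h_{t+1}=0$.

Thus one bit holds the sum of the running parity and the memory of the noise process, and the model never needs to separate the two. We have $b_j=\langle s_j,a_j\rangle+e_j$, where $e$ is a chain. Different groups use independent chains.

For a uniform string the bits $b_j+\langle s_j,a_j\rangle$ are independent and uniform. For a string in $M_s$, Lemma 1 shows that in no group are they all 1. This proves the first property.

For the second, modify each chain by replacing its last bit with a fair coin if it begins with $1^{t-1}$. By Lemma 1, the distribution $\nu$ of $g$ independent modified chains satisfies the hypothesis of Lemma 3 with $\ell=gt$. The circuit reads at most $S$ strings, so the modification changes its input with probability at most $Sgp^{t-1}$. The final fair bits can be fixed by averaging. Now apply Lemma 3. □

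*Proof of Theorem 1.* Let $n$ be large and $2^{-n^{1/5}}\le\varepsilon<1/2$. Put

$$k=\lfloor n^{1/4}\rfloor,\qquad g=k^2,\qquad t=\lfloor\log(k/\varepsilon)\rfloor .$$

Then $2\le t\le k-1$, so $gt(k+1)\le n$. The models of Theorem 3 satisfy

$$\mathcal U(M_s)\le \exp(-g2^{-t})\le \exp(-k\varepsilon)\le1-\tfrac32\varepsilon .$$

The last inequality holds for $k\ge4$ by convexity, since it holds at $\varepsilon=0$ and at $\varepsilon=1/2$. Hence every hypothesis with error less than $\varepsilon$ satisfies

$$\mathcal D_{M_s}(H)-\mathcal U(H)\ \ge\ 1-\mathrm{error}(H)-\mathcal U(M_s)\ >\ \varepsilon/2. \tag{1}$$

Suppose a learner runs in time $\tau$. We test a source of strings as follows. Run the learner on the source to obtain $H$. Estimate the probability of $H$ under the source and under $\mathcal U$, using $O(\varepsilon^{-2})$ fresh strings from each, so that with probability at least $0.95$ both estimates are within $\varepsilon/10$. Accept if the first estimate exceeds the second by more than $\varepsilon/4$.

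By (1), the test accepts each source $\mathcal D_{M_s}$ with probability at least $0.75\cdot0.95$. It accepts the uniform source with probability at most $0.05$. Fixing its coins gives a circuit with advantage at least $1/2$ and size $S\le(\tau n/\varepsilon)^c$, where $c$ is an absolute constant.

Suppose $\mathrm{LPN}(k,\eta)$ is $T$-hard with $T\ge4n$. Then $gt/T\le1/4$, so Theorem 3 implies that $S>T/2$ or $Snp^{t-1}\ge1/4$. Therefore

$$(\tau n/\varepsilon)^c\ \ge\ \min\Big\{\frac T2,\ \frac{p^{1-t}}{4n}\Big\}. \tag{2}$$

(a) Fix any integer $d\ge5$, and take $p=\eta=2^{-d}$ and $T=k^d$. Since $t\ge\log k$, the right side of (2) is at least $(k/2)^d/(4n)$. As $d$ is arbitrary and $\varepsilon$ is fixed, $\tau=n^{\omega(1)}$.

(b) Take $\eta=k^{-\gamma}$ and $T=2^{k^\gamma}$, and let $p$ be the power of two in $[\eta,2\eta)$. Then $\log(1/p)=\Theta(\log n)$ and $t-1=\Theta(\log(n/\varepsilon))$, so

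$$p^{1-t}=n^{\Theta(\log(n/\varepsilon))}=(n/\varepsilon)^{\Theta(\log n)} .$$

For $\varepsilon\ge2^{-n^{\gamma/5}}$ and large $n$ this is less than $T$. The fixed powers of $n/\varepsilon$ in (2) are absorbed, and $\tau=n^{\Omega(\log(n/\varepsilon))}$. □

Since the test is converted into a circuit, this proof also covers learners that receive advice depending on $n$.

*Proof of Theorem 2.* We combine linearization [1] with the closure algorithm for subspaces (see e.g. [9]).

For width two, let $d$ be least such that $n(3/4)^d<\varepsilon/2$, and put $r=2d+1=O(\log(n/\varepsilon))$. Let $\phi(x)\in\Sigma^K$ list the values at $x$ of all multilinear monomials of degree at most $r$, so that $K\le(n+1)^r$. Draw $m=\lceil2K/(\varepsilon\delta)\rceil$ examples $x^1,\dots,x^m$ and output

$$H=\{x:\ \phi(x)\in\mathrm{span}(\phi(x^1),\dots,\phi(x^m))\}.$$

Gaussian elimination produces a circuit for $H$ within the stated time.

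The indicator of an affine subspace of codimension at most $r$ is a linear function of $\phi(x)$. If the subspace is disjoint from $M$, this function vanishes on the examples and hence on $H$. So $H$ contains no certified string, and Lemma 2 gives $\mathcal U(H-M)<\varepsilon/2$.

Among $m+1$ vectors in $\Sigma^K$, at most $K$ lie outside the span of the others. By symmetry, the expectation of $\mathcal D_M(M-H)$ is at most $K/(m+1)$. By Markov's inequality, $\mathcal D_M(M-H)<\varepsilon/2$ with probability at least $1-\delta$.

For width one the support is a subcube. The same algorithm with $r=1$ outputs the affine hull of the examples, which is contained in $M$. □

In the formalism of [15], the models in Theorem 1 have four states per position and at most $4n$ states in all. With only two output-emitting states per position the problem is easy. All constraints then involve two bits, so the support is a projection of a 2-CNF. It is therefore itself a 2-CNF, and can be learned without false positives [16]. We do not know what happens with three such states.

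## 4 Other Distributions on the Negative Examples

Now replace $\mathcal U$ in the definition of the error by a distribution $\mathcal N$. Kharitonov's hardness result for formulas extends to all nontrivial distributions [11], and [15] infers the same for HMMs. The uniform distribution on the strings $zz$ is nontrivial, since learning formulas under it is as hard as under the uniform distribution on $\Sigma^{n/2}$. Nevertheless we have the following.

**Theorem 4.** *Let $n$ be even and let $\mathcal N$ be uniform on $\{zz:z\in\Sigma^{n/2}\}$. Relative to $\mathcal N$, models of any width $w$ are learnable in time polynomial in $n$, $w$, $1/\varepsilon$ and $1/\delta$. The hypothesis can be an HMM of size polynomial in these parameters.*

*Proof.* Draw $m=\lceil w/(\varepsilon\delta)^2\rceil$ examples. Let $H$ consist of the examples and all strings whose two halves differ. This is a union of $m$ points and $n$ subcubes, so it is the support of a model of width $m+n$. Since the examples lie in $M$, we have $\mathcal N(H-M)=0$.

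Let $\lambda_q$ be the probability that $M$ is in state $q$ after step $n/2$. Given this state the two halves are independent, say with distributions $\alpha_q$ and $\beta_q$. Put $c_{q,z}=\lambda_q\alpha_q(z)\beta_q(z)$, so that $\mathcal D_M(zz)=\sum_q c_{q,z}$. For $0\le c\le1$ we have $c(1-c)^m\le\min(c,1/m)\le\sqrt{c/m}$. So the expected error is at most

$$\sum_{q,z}c_{q,z}(1-c_{q,z})^m\le\frac1{\sqrt m}\sum_q\sqrt{\lambda_q}\sum_z\sqrt{\alpha_q(z)\beta_q(z)}\le\sqrt{\frac wm}\le\varepsilon\delta ,$$

where we used Cauchy–Schwarz twice. Markov's inequality completes the proof. □

So the remark in [15] fails once polynomially larger hypotheses are allowed, and no representation-independent argument can establish it.

For linear codes we can say where hardness begins. Let $C\subseteq\Sigma^n$ be a linear code. Let $P_i$ be the subcode of words that vanish after position $i$, and $F_i$ the subcode of words that vanish on the first $i$ positions. The *trellis width* of $C$ [13] is

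$$W=\max_i\frac{|C|}{|P_i|\,|F_i|}.$$

**Theorem 5.** *Let $\mathcal N$ be uniform on a linear code $C$ of trellis width $W$, given by a generator matrix. Consider the HMM Learning Problem relative to $\mathcal N$, with circuits as hypotheses.*

*(a) For width $w\le\varepsilon^2\delta W/6$ it is solvable in time polynomial in $n$, $w$, $1/\varepsilon$ and $1/\delta$.*

*(b) Under Assumption A, for every family of codes with $\dim C=n^{\Omega(1)}$ and $W=n^{O(1)}$, it is not solvable in polynomial time for width $2W$. This holds for $\delta=1/4$ and every fixed $\varepsilon<1/2$.*

*Proof.* (a) Use linear algebra to find a position $i$ that attains the maximum, and write strings as $yz$ with $|y|=i$. Draw $m=\lceil2w/(\varepsilon\delta)\rceil\le3w/(\varepsilon\delta)$ examples, with prefixes $y^1,\dots,y^m$. Output

$$H=\{yz:\ yz\notin C,\ \text{ or }\ y^jz\in C\text{ for some }j\}.$$

Suppose that the codewords $yz$ and $y'z'$ are both admitted by $y^j$. Then the successive differences in the sequence $yz,\ y^jz,\ y^jz',\ y'z'$ lie in $P_i$, $F_i$ and $P_i$. So each example admits codewords from at most one coset of $P_i+F_i$. It follows that $\mathcal N(H)\le m/W\le\varepsilon/2$.

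Now consider a fresh output $yz$ of $M$. Condition on its state $q$ after step $i$, which has probability $\lambda_q$, and on $z$. Let $\rho$ be the conditional probability that $yz\in C$. Given $q$, the prefix is independent of $z$. So each example has a prefix $y^j$ with $y^jz\in C$ with probability at least $\lambda_q\rho$. The expectation of $\mathcal D_M(M-H)$ is therefore at most

$$\sum_q \mathrm E_{z\mid q}\big[\lambda_q\rho\,(1-\lambda_q\rho)^m\big]\le \frac wm\le\frac{\varepsilon\delta}2 .$$

By Markov's inequality, $\mathcal D_M(M-H)<\varepsilon/2$ with probability at least $1-\delta$.

(b) The codewords have $|C|/|F_i|$ different prefixes of length $i$. Two of them have the same set of continuations exactly when their difference, padded with zeros, lies in $P_i$. So there are at most $W$ continuation sets at each position.

Call position $i$ *free* if $F_{i-1}\ne F_i$. At a free position every prefix of a codeword extends in two ways, and at any other position in exactly one. There are $\kappa=\dim C$ free positions, and restriction to them is a linear bijection from $C$ to $\Sigma^\kappa$. Let $G$ be its inverse.

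Given a model $M$ of width two and length $\kappa$, define a model $M'$ that stores the current continuation set and the state of $M$. At a free position it performs one step of $M$. At any other position it emits the forced bit. Then $M'$ has width at most $2W$, and its output is $G(x)$ with $x$ drawn from $\mathcal D_M$.

Since $G$ maps the uniform distribution to $\mathcal N$, the error of $H$ for $M'$ relative to $\mathcal N$ equals the error of $G^{-1}(H)$ for $M$ relative to $\mathcal U$. As $n$ and $W$ are polynomial in $\kappa$, a polynomial time learner for width $2W$ would give one for width two and length $\kappa$, with $G$ as advice. This contradicts Theorem 1(a). □
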